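\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ov}{\mathbin{\circledast}}
\newcommand{\loc}{\mathtt{loc}}
\newcommand{\shr}{\mathtt{ref}}
\newcommand{\tree}{\mathtt{tree}}
\newcommand{\dagp}{\mathtt{dag}}
\newcommand{\key}{\mathtt{key}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\NN}{\mathbb{N}}

\title{Decidable and Undecidable Entailment Problems in Separation Logic with Overlapping Conjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study entailment between quantifier-free formulas of Separation Logic whose user-defined predicates may use the overlapping conjunction, the connective with which DAGs are specified. Locations are either exclusive or shareable. We prove decidability for \emph{S-rules}, which extend the data-free P-rules of Echenim and Peltier. Each S-rule describes one cell and calls a predicate on every pointer it introduces; shareable parameters are only inherited; and shareable cells point only to shareable cells. If the rules also create exclusive back or cross pointers, every exclusive free variable must be a root of the left-hand side or be declared unallocated. The rules may be nondeterministic, and their models have unbounded treewidth. The proof reduces entailment to reachability in grammars that compute cardinalities of overlapping sets, which we solve with semilinear invariants; it gives no complexity upper bound. Relaxing either of the first two conditions on the rules leads to undecidability. In particular, the bounded treewidth fragment of Iosif et al.\ becomes undecidable once leaves may be shared.
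\end{abstract}

\section{Introduction}

Separation Logic (SL) \cite{Rey02} describes memory with atoms $x\mapsto(t_1,\dots,t_k)$, inductively defined predicates, and a conjunction $\phi*\psi$ whose operands hold on disjoint parts of the heap. Disjointness suits lists and trees. It does not suit persistent collections, decision diagrams or term graphs, in which a cell may have any number of parents. For these one uses the \emph{overlapping conjunction} $\phi\ov\psi$, whose operands cover the heap and may have cells in common \cite{GMS12,HV13}. Trees and DAGs then differ by a single connective:
\[
\begin{array}{ll}
\tree(x)\Leftarrow x\mapsto() & \tree(x)\Leftarrow x\mapsto(l,r)\ov(\tree(l)*\tree(r))\\
\dagp(x)\Leftarrow x\mapsto() & \dagp(x)\Leftarrow x\mapsto(l,r)\ov(\dagp(l)\ov\dagp(r)).
\end{array}
\]
(The models are acyclic, so the connective after the points-to atom could equally be $*$.) Verification conditions mix the two conjunctions. For instance, a persistent update of a left subtree is justified by
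\[
x\mapsto(l,r)*y\mapsto(l',r)*(\tree(l)\ov\tree(l'))*\tree(r)\ \vdash\ \tree(x)\ov\tree(y).
\]

The known decision procedures for user-defined predicates do not handle such formulas. The reference result is that entailment is decidable for rules that are progressing, connected and established (PCE) \cite{IRS13}; the problem is 2-\textsc{ExpTime}-complete \cite{EIP20,MPZ23}. This rests on a bound on the treewidth of the models, which fails for $\dagp$. The extension in \cite{EIP21} admits dangling pointers, but each cell is still allocated by a single unfolding step. Overlaid SL \cite{BPPS26} has a decidable entailment problem for combinations of PCE structures that use different fields, whereas the two halves of a DAG use the same fields of the same cells. Echenim and Peltier \cite{EP25} went in the other direction. They singled out the \emph{P-rules}, a simpler class in which every structure has one entry point, and obtained a polynomial-time procedure for deterministic ones of bounded width with disequations between locations only.

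We show that the single entry point, introduced in \cite{EP25} for efficiency, makes sharing decidable. We distinguish \emph{exclusive} locations from \emph{shareable} ones, and let $\ov$ overlap on the latter. Our \emph{S-rules} are essentially P-rules without data variables in which $*$ and $\ov$ are mixed freely. A shareable pointer read from the heap cannot be passed on as a parameter, and shareable cells point only to shareable cells. The results are as follows.
\begin{itemize}
\item Entailment between quantifier-free formulas over S-rules is decidable if the sequent is \emph{anchored} or the rules are \emph{static} (Theorem~\ref{thm:main}). Anchored means that each exclusive variable is a root of the left-hand side or is declared unallocated. Static means that exclusive parameters, too, are only inherited. When all locations are shareable, $\ov$ is the connective of \cite{HV13} and every sequent is anchored.
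\item With PCE rules in place of single-entry rules, entailment is undecidable even if only leaves are shared (Theorem~\ref{thm:pce}). It is also undecidable if shareable pointers may be passed on (Proposition~\ref{prop:pass}).
\end{itemize}
To our knowledge, this is the first decidability result for entailment in which user-defined recursion goes through the overlapping conjunction.

Besides $\tree$ and $\dagp$, the class contains mutable containers of shared values, such as the following list segments and doubly-linked lists, where only $d$ is shareable:
\[
\begin{array}{ll}
\mathtt{seg}(x,y)\Leftarrow x\mapsto(y,d)*\dagp(d) &
\mathtt{seg}(x,y)\Leftarrow x\mapsto(z,d)*(\dagp(d)\ov\mathtt{seg}(z,y))\\
\mathtt{dll}(x,y)\Leftarrow x\mapsto() &
\mathtt{dll}(x,y)\Leftarrow x\mapsto(y,z,d)*(\dagp(d)\ov\mathtt{dll}(z,x)).
\end{array}
\]
The first predicate is static and the second is not. Doubly-linked segments whose last cell is named by a free variable are not covered. Neither is the coinductive predicate for arbitrary cyclic graphs.

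The proof has two steps. First we unfold a heap into a forest that records which subtrees overlap. Satisfaction is a regular property of these forests, by an encoding in the style of \cite{IRS13}. Overlap tests resemble the data tests of downward XPath \cite{Fig12}, but here a right-hand side can also force two structures to have the same leaves. Deciding whether a forest comes from a heap is therefore a counting problem, and the relevant sets of vectors are not semilinear.

The second step solves this problem, which we state in terms of \emph{overlap grammars}. These merge counters at branching nodes, as do the extended branching vector addition systems of \cite{JSD16}, a model that the recent decidability theorem for branching vector addition systems \cite{BLS26} does not cover. We give a direct proof, using three earlier ideas: Leroux's semilinear invariants \cite{Ler11}, pumping along an embedding of derivation trees \cite{LPSS19}, and the fact that a constraint $z\le xy$ is harmless once $x$ and $y$ can be pumped \cite{GMWK02}.

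Section~\ref{sec:def} defines the logic and Section~\ref{sec:lower} gives the lower bounds. The procedure is described in Section~\ref{sec:proc}, and its correctness and termination are proved in Section~\ref{sec:prop}.

\section{Definitions}\label{sec:def}

\subsection{Syntax}

Variables have sort $\loc$ (\emph{exclusive}) or $\shr$ (\emph{shareable}). There are also finitely many constants, which serve as tags. A \emph{term} is a variable or a constant. \emph{Spatial formulas} are given by
\[
\phi::=\mathit{emp}\mid x\mapsto(t_1,\dots,t_k)\mid p(x,y_1,\dots,y_m)\mid\phi*\phi\mid\phi\ov\phi,
\]
where the $t_i$ are terms and the arguments of a predicate $p$ are variables of prescribed sorts. The variable $x$ is the \emph{root} of the atom. A \emph{pure formula} is a conjunction of equations and disequations between variables of the same sort. A \emph{symbolic heap} is a conjunction $\phi\wedge\xi$ of a spatial and a pure formula.

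\begin{definition}\label{def:rule}
A \emph{rule} has the form
\[
p(x_1,\dots,x_n)\Leftarrow\bigl(x_1\mapsto(t_1,\dots,t_k)\ov\Phi\bigr)\wedge\xi,
\]
where the $x_i$ are distinct, $\Phi$ is a spatial formula without points-to atoms and $\xi$ is pure. Its variables other than the $x_i$ are \emph{existential}. It is an \emph{S-rule} if:
\begin{enumerate}
\item the roots of the atoms of $\Phi$ are exactly the existential variables, and these all occur among $t_1,\dots,t_k$;
\item every shareable non-root argument of an atom of $\Phi$ is one of $x_2,\dots,x_n$;
\item if $x_1$ is shareable, then so are all variables of the rule, and $x_1$ is not among $t_1,\dots,t_k$.
\end{enumerate}
It is \emph{static} if Condition 2 holds for exclusive arguments as well.
\end{definition}

We omit $\Phi$ when it is $\mathit{emp}$. If $x_1$ is exclusive, the displayed $\ov$ has the same meaning as $*$, and we write $*$. The P-rules of \cite{EP25} without data variables are S-rules in which all variables are exclusive. A finite set of rules is fixed from now on.

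\subsection{Semantics}

There are two disjoint infinite sets of locations, one for each sort. A \emph{store} $s$ maps variables to locations of the same sort, and constants denote themselves. A \emph{heap} $h$ is a finite partial map from locations to tuples of locations and constants. The elements of $\dom(h)$ are its \emph{cells}, and a cell $c$ \emph{points to} the locations in $h(c)$.

An \emph{expansion} of a symbolic heap $\theta$ in $(s,h)$ is a finite tree built as follows. Replace the variables of $\theta$ by their values. Then unfold each predicate atom, recursively, by an instance of one of its rules, giving the existential variables any values of the right sorts. All pure formulas in the tree must be true, and every atom $c\mapsto(\vec v)$ must satisfy $h(c)=(\vec v)$.

The predicate atoms of the expansion are its \emph{calls}. Those obtained by unfolding a call once are its \emph{subcalls}. The \emph{footprint} of a subformula is the set of roots of the points-to atoms below it. An expansion is \emph{linear} if no exclusive location is the root of two of its points-to atoms.

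\begin{definition}
We write $(s,h)\models\theta$ if $\theta$ has a linear expansion in $(s,h)$ with footprint $\dom(h)$, in which the two operands of every $*$ have disjoint footprints.
\end{definition}

This is the usual least fixed point semantics, in which the operands of $\ov$ may overlap on shareable cells.

\begin{definition}
A \emph{sequent} $\lambda\vdash^V\gamma$ consists of two symbolic heaps and a finite set $V$ of variables, omitted when empty. A \emph{counter-model} is a pair $(s,h)$ that satisfies $\lambda$ but not $\gamma$, with $s(V)\cap\dom(h)=\emptyset$. The sequent is \emph{valid} if it has no counter-model. It is \emph{anchored} if each of its exclusive variables belongs to $V$ or is the root of an atom of $\lambda$.
\end{definition}

\section{Lower Bounds}\label{sec:lower}

Validity of anchored sequents over S-rules is \textsc{ExpTime}-hard, by the encoding of tree automata in \cite{EP25}. We show that Conditions 1 and 2 are needed for decidability. The argument for Condition 2 is a routine encoding of register automata.

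\begin{proposition}\label{prop:pass}
Without Condition 2, validity is undecidable, even if all variables are shareable.
\end{proposition}
\begin{proof}
A nondeterministic register automaton reads a word over an infinite alphabet. Its registers $\vec r=(r_1,\dots,r_k)$ initially hold distinct values. A transition from $q$ to $q'$ reads a value $d$, tests a conjunction $\xi$ of equations and disequations between $d$ and $\vec r$, and may store $d$ in some registers, producing $\vec r\,'$. Whether such an automaton accepts all words is undecidable \cite{NSV04}.

Take the rules $\key(d)\Leftarrow d\mapsto(\mathtt a)$, $\mathtt{word}(x)\Leftarrow x\mapsto()$ and $\mathtt{word}(x)\Leftarrow x\mapsto(z,d)\ov\key(d)\ov\mathtt{word}(z)$. For each transition add
\[
q(x,\vec r)\Leftarrow\bigl(x\mapsto(z,d)\ov\key(d)\ov q'(z,\vec r\,')\bigr)\wedge\xi,
\]
and for each final state add $q(x,\vec r)\Leftarrow x\mapsto()$. Let $\Gamma=\key(r_1)\ov\dots\ov\key(r_k)$, and let $\xi_0$ state that the $r_i$ are distinct. The models of $(\mathtt{word}(x)\ov\Gamma)\wedge\xi_0$ represent all words over the alphabet of key locations. If $q_0$ is the initial state, such a model satisfies $q_0(x,\vec r)\ov\Gamma$ exactly when its word is accepted.
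\end{proof}

The PCE conditions of \cite{IRS13} are weaker than Condition 1. They ask that the roots of the atoms of $\Phi$ occur among $t_1,\dots,t_k$, and that each existential variable be allocated in every model of the body. A predicate may then allocate a parameter other than its root.

\begin{theorem}\label{thm:pce}
If Condition 1 is replaced by the PCE conditions, validity of anchored sequents is undecidable, even if shareable cells contain only constants.
\end{theorem}
\begin{proof}
We reduce from the halting problem for two-counter machines \cite{Min67}. We may assume that every halting run begins and ends with a transition testing both counters for zero. There are four tags $(j,\pi)$, for $j\in\{1,2\}$ and $\pi\in\{0,1\}$. A \emph{key} is a shareable cell containing one tag, and $\key(d)$ describes any key. All variables other than $d$ are exclusive. A \emph{token list} is a list of cells $x\mapsto(z,d,u)$, linked through $z$ and ending with $()$, where $d$ is a key. We call $u$ the \emph{target} of the token.

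\emph{Left-hand side.} For a transition $\tau$ and a parity $\pi$, let $T_{\tau,\pi}(b,a,c)$ describe the following token lists starting at $b$. An \emph{old} token of counter $j$ has tag $(j,\pi)$ and target $a$. A \emph{new} one has tag $(j,1-\pi)$ and target $c$. For each counter in turn, the list contains any number of pairs of an old and a new token. It has one extra new token if $\tau$ increments the counter, one extra old token if $\tau$ decrements it, and no token for that counter if $\tau$ tests it for zero. This is a regular condition, so it can be defined by rules. We use only $*$ in these rules, so the keys within one list are distinct. For each transition $\tau$ from $q$ to $q'$, and for the halting state $q_f$, add
\begin{align*}
P_{q,\pi}(x,a,b,c)&\Leftarrow x\mapsto(z,b,c)*\bigl(T_{\tau,\pi}(b,a,c)\ov P_{q',1-\pi}(z,b,c,e)\bigr),\\
P_{q_f,\pi}(x,a,b,c)&\Leftarrow x\mapsto()\wedge b\approx x\wedge c\approx x.
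\end{align*}
Let $P(x)\Leftarrow x\mapsto(z)*P_{q_0,0}(z,x,b,c)$, where $q_0$ is the initial state. A model of $P(x)$ has a spine carrying token lists $L_1,\dots,L_n$, one for each transition of a path from $q_0$ to $q_f$. The lists $L_1$ and $L_n$ have no tokens. Old tokens of $L_i$ target $L_{i-1}$, and new ones target $L_{i+1}$. Different lists share keys freely.

\emph{Right-hand side.} In the following rules, $u$ stands for either $b$ or $c$:
\begin{align*}
L(x,b,c)&\Leftarrow x\mapsto()\\
L(x,b,c)&\Leftarrow x\mapsto(z,d,u)*(\key(d)\ov L(z,b,c))\\
M(x,b,c,b',c')&\Leftarrow x\mapsto(z,d,u)*(\key(d)\ov M(z,b,c,b',c'))\\
M(x,b,c,b',c')&\Leftarrow x\mapsto(z,d,b)*\bigl((\key(d)*L(b,b',c'))\ov L(z,b,c)\bigr).
\end{align*}
Thus $M$ allocates the lists at $x$ and at $b$. It asserts that some token of the first list targets the second, and that its key does not occur there. The spine is described by
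\begin{align*}
Q_i(x,a,b,c)&\Leftarrow x\mapsto(z,b,c)*(L(b,a,c)\ov Q_i(z,b,c,e))\qquad(i=0,2)\\
Q_0(x,a,b,c)&\Leftarrow x\mapsto(z,b,c)*(M(b,c,a,b,e)\ov Q_1(z,b,c,e))\\
Q_0(x,a,b,c)&\Leftarrow x\mapsto(z,b,c)*(M(c,b,e,a,c)\ov Q_1(z,b,c,e))\\
Q_1(x,a,b,c)&\Leftarrow x\mapsto(z,b,c)*Q_2(z,b,c,e)\\
Q_2(x,a,b,c)&\Leftarrow x\mapsto()\wedge b\approx x\wedge c\approx x
\end{align*}
and $Q(x)\Leftarrow x\mapsto(z)*Q_0(z,x,b,c)$. The predicates $P_{q,\pi}$, $Q_0$ and $Q_2$ allocate their last two arguments, and $Q_1$ allocates its last one. Hence all rules are established, and the other conditions are clear.

A model of $P(x)$ satisfies $Q(x)$ exactly when the key of some token is absent from its target list. So in a counter-model of $P(x)\vdash Q(x)$, the new tokens of $L_i$ and the old tokens of $L_{i+1}$ have the same keys, because the tags exclude any other match. Keys are distinct within a list, so the numbers of these tokens agree for each counter, and the path is a halting run. Conversely, a halting run gives a counter-model, with fresh keys for each pair of consecutive lists.
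\end{proof}

\section{Decision Procedure}\label{sec:proc}

From now on the rules are S-rules, and we fix a sequent $\lambda\vdash^V\gamma$ such that the sequent is anchored or the rules are static. Up to a renaming of locations, its variables can be interpreted in finitely many ways. We treat these one at a time, so we also fix a store $s$. The values of the variables of the sequent are called \emph{named}. The letter $\theta$ stands for $\lambda$ or $\gamma$, and $K$ bounds the arities of predicates and the lengths of tuples.

\subsection{A Basic Property of S-Rules}

\begin{lemma}\label{lem:follow}
In an expansion of $\theta$, every shareable non-root argument of a call is named. If the root of a call points to an unnamed shareable location $w$, then the call has a subcall with root $w$.
\end{lemma}
\begin{proof}
The first claim follows from Condition 2, by induction from the top. For the second, $w$ is the value of some $t_i$. This variable is not among $x_2,\dots,x_n$ by the first claim, and it is not $x_1$ by Condition 3. So it is existential, and Condition 1 applies.
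\end{proof}

\subsection{Shapes}

A shape is a heap in which sharing has been undone. Scopes account for back and cross pointers.

\begin{definition}
A \emph{shape} is a heap $\hat h$ whose cells are arranged in a forest, each cell $c$ having a \emph{scope}, which is a list of at most $K$ exclusive cells. We require:
\begin{enumerate}
\item the roots of the forest are the named cells, and children of shareable cells are shareable;
\item $\hat h(c)$ has length at most $K$ and contains every child of $c$; its other components are constants, named locations or members of the scope of $c$;
\item the scope of $c$ is empty if $c$ is named or shareable; otherwise each of its members is a child of the parent of $c$ or belongs to the scope of that parent.
\end{enumerate}
A \emph{sink} is an unnamed shareable cell without children.
\end{definition}

In a shape, a pointer to an unnamed cell $u$ comes from the subtree of the parent of $u$. If $u$ is shareable, it comes from the parent itself. The next lemma is where the single entry point is used: all expansions traverse the forest in the same way.

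\begin{lemma}\label{lem:foot}
In a linear expansion of $\theta$ in a shape, a call with root $c$ has a subcall at every child of $c$, and its other subcalls have named roots.
\end{lemma}
\begin{proof}
For shareable children and subcalls, this follows from Lemma~\ref{lem:follow} and the observation above. That observation also shows that a pointer from outside the subtree of a cell $a$ can enter it only at $a$. The atoms of $\theta$ have named roots. Hence every call rooted in the subtree of $a$ lies at or below a call with root $a$.

Let $u$ be an exclusive child of $a$, and suppose that some call has root $a$. This call is unique, by linearity. Any call that gives the value $u$ to an existential variable has a root pointing to $u$, so it lies at or below the call at $a$. As $u$ is unnamed, it is therefore not an argument of the call at $a$. But $u$ occurs in $\hat h(a)$, so it is the value of an existential variable of that call, and the root of one of its subcalls.

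Conversely, suppose that a call at $c$ has a subcall at an unnamed exclusive cell $u$, with parent $a$. Then $c$ is in the subtree of $a$, so there is a call at $a$, and it has a subcall at $u$. By linearity, $c=a$.
\end{proof}

Consequently, the footprint of a call is the union of the subtree of its root and of the trees of all named roots of calls below it. These are the \emph{pieces} of the call. The root of a points-to atom of $\theta$ has no children, and this one-cell tree is the piece of that atom. The pieces of a subformula are those of its atoms. For an occurrence of $*$ in $\theta$, the pieces of the operands are whole trees. For an occurrence in the rule applied at $c$, they are whole trees or subtrees at children of $c$.

\begin{definition}
An \emph{annotation} of a shape gives each sink $c$ a \emph{colour} $(\hat h(c),D)$, where $D$ is a set of named locations containing the root of the tree of $c$. It also gives each cell a graph on its children, in which no two sinks are adjacent. A \emph{realization} is an equivalence relation on the sinks such that:
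\begin{enumerate}
\item[(R1)] equivalent sinks have the same colour;
\item[(R2)] for a class of colour $(\vec v,D)$, the set of roots of the trees that it meets is $D$;
\item[(R3)] two children of a cell are adjacent if and only if their subtrees contain equivalent sinks.
\end{enumerate}
\end{definition}

There are finitely many colours, since a sink contains only constants and named locations. Two pieces \emph{clash} in three cases: they intersect; they are the subtrees at two adjacent children of a cell; or one is the tree with root $y$ and the other contains a sink of colour $(\vec v,D)$ with $y\in D$.

\begin{definition}
The formula $\theta$ \emph{holds} in an annotated shape $\hat h$ if it has a linear expansion with footprint $\dom(\hat h)$ in which, at every $*$, no piece of one operand clashes with a piece of the other. A \emph{candidate} is an annotated shape in which $\lambda$ holds, $\gamma$ does not, and no variable of $V$ denotes a cell.
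\end{definition}

Up to a renaming of unnamed cells, an annotated shape is a tree over a finite ranked alphabet. Add a top node above the roots. Label each cell with its sort, the root of its tree, its annotation, and a description of its tuple and scope by child numbers and positions in scopes.

\begin{lemma}\label{lem:reg}
One can compute a finite tree automaton that recognizes the candidates.
\end{lemma}
\begin{proof}
Sentences of monadic second-order logic (MSO) on finite trees translate effectively into automata \cite{TW68}, so it suffices to express in MSO that $\theta$ holds. The pointers of $\hat h$ are definable: a position in a scope is resolved by following labels upwards, which is a transitive closure. Clashing is definable too. Call the set of named roots of calls at or below a given call its \emph{name set}. The root and the name set of a call determine its pieces.

Consider first calls with a shareable root. Only shareable calls occur below them, and their other arguments are named. For a predicate $p$, a tuple $\vec y$ of named locations and a set $Y$ of named locations, let $Z_{p,\vec y,Y}$ be the set of shareable cells $c$ such that $p(c,\vec y)$ has a clash-free expansion with name set $Y$. There are finitely many such sets. Membership of $c$ amounts to choosing a rule and name sets for its subcalls, and then checking the tuple of $c$, the pure formula, the value of $Y$, the absence of clashes, and the membership of the roots of the subcalls in the corresponding sets. So these sets form the least fixed point of an MSO-definable monotone operator, and they are MSO-definable.

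Each exclusive cell is the root of at most one call. As in \cite{IRS13}, we guess with set variables the rule applied at each such cell, and we also guess the name sets of its subcalls and of the atoms of $\theta$. Existential variables occur in the tuple, so the guess determines which exclusive cell calls which. The formula states that this relation is a forest, issuing from the atoms of $\theta$, that contains each exclusive cell exactly once. The values of parameters are obtained by following callers upwards, which is again a transitive closure. It remains to check the tuples, the pure formulas, the name sets, the absence of clashes, the membership of shareable calls in the sets $Z_{p,\vec y,Y}$, and that every tree is a piece of $\theta$. All these conditions are definable.
\end{proof}

\subsection{Overlap Grammars}

It remains to decide whether some candidate has a realization. We isolate this as a problem about sets.

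\begin{definition}
An \emph{overlap grammar} has a finite set $C$ of colours, finitely many nonterminals, a start symbol $X_0$, and finitely many productions. It generates finite sets of coloured elements, drawn from an infinite supply for each colour. There are two kinds of productions.
\begin{itemize}
\item A production $X\to a$, with $a\in C$, lets $X$ generate any singleton of colour $a$.
\item A production $X\to G(X_1,\dots,X_r)$, where $r\ge0$ and $G$ is a graph on $\{1,\dots,r\}$, lets $X$ generate $A_1\cup\dots\cup A_r$ whenever each $X_i$ generates $A_i$ and, for $i\ne j$, the sets $A_i$ and $A_j$ intersect exactly when $i$ and $j$ are adjacent.
\end{itemize}
The \emph{value} of a set is the vector in $\NN^C$ that counts its elements of each colour. We write $\Val(X)$ for the set of values of the sets generated by $X$.
\end{definition}

\begin{example}
Let $Y$ generate the sets having equally many elements of colours $b$ and $c$, and no others. Let $X$ generate the empty set, as well as any union of a set generated by $X$, a set generated by $Y$, and a new element of colour $a$. If $(n,m,z)\in\Val(X)$, with coordinates in the order $a,b,c$, then $z\le nm$. Equality is reached by taking $n$ sets from $Y$ that share all their $m$ elements of colour $b$ and nothing else. So $\Val(X)$ is not semilinear. This grammar describes the sinks of a list of overlapping lists of disjoint pairs. Such numbers matter for entailment: an S-rule with body
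\[
\bigl(x\mapsto(z,d,u)\ov(\key(d)*q(u))\ov p(z,y)\bigr)\wedge u\approx y
\]
says that the key $d$ does not occur in the structure at $y$. By refuting such statements, a counter-model can be forced to give two structures the same keys.
\end{example}

\begin{lemma}\label{lem:gram}
One can compute an overlap grammar and a system $E$ of linear equations such that some candidate has a realization if and only if $\Val(X_0)$ contains a solution of $E$.
\end{lemma}
\begin{proof}
Take the automaton of Lemma~\ref{lem:reg}, with a single accepting state $X_0$, and use its states as nonterminals. The colours of the grammar are the pairs $(\kappa,y)$, where $\kappa=(\vec v,D)$ is a colour of sinks and $y\in D$. A transition reading a sink of colour $\kappa$ in the tree with root $y$ becomes $X\to(\kappa,y)$. Any other transition becomes $X\to G(X_1,\dots,X_r)$, where $G$ is the graph in its label; at the top node, $G$ has no edges. The system $E$ states that the coordinates $(\kappa,y)$ and $(\kappa,y')$ are equal whenever $\kappa=(\vec v,D)$ and $y,y'\in D$.

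Generating a set from $X_0$ amounts to choosing a candidate and, on the sinks of each of its trees, an equivalence relation satisfying (R1) and (R3). The value counts the classes of each colour in each tree. If these relations come from a realization, the value solves $E$ by (R2). Conversely, if it solves $E$, we match the classes of each colour $(\vec v,D)$ bijectively across the trees with roots in $D$ and merge them. This gives a realization.
\end{proof}

\subsection{The Procedure}

A \emph{diagram} for $X\to G(X_1,\dots,X_r)$ is a family of vectors $x_T\in\NN^C$, indexed by the nonempty sets $T\subseteq\{1,\dots,r\}$, such that distinct $i,j$ are adjacent exactly when $x_T\neq0$ for some $T$ containing both. The vector $x_T$ counts the elements that lie in $A_i$ precisely for $i\in T$. Those counted by $x_{\{i\}}$ are \emph{private} to $i$. The \emph{inputs} of the diagram are $u_i=\sum_{T\ni i}x_T$, and its \emph{result} is $\sum_Tx_T$.

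A family of sets $I(X)\subseteq\NN^C$ is an \emph{invariant} if it is closed under the productions. That is, $I(X)$ contains the unit vector of $a$ whenever $X\to a$ is a production, and it contains the result of every diagram for $X\to G(X_1,\dots,X_r)$ whose inputs lie in the sets $I(X_i)$. Generated sets can be renamed by colour-preserving bijections, so $\Val$ is the least invariant.

For each of the finitely many stores, the procedure computes the grammar and the system $E$. It then runs two searches in parallel:
\begin{enumerate}
\item it enumerates $\Val(X_0)$, looking for a solution of $E$;
\item it enumerates families of semilinear sets, looking for an invariant $I$ such that $I(X_0)$ contains no solution of $E$.
\end{enumerate}
Each test in the second search is effective, because the semilinear sets are the sets definable in Presburger arithmetic \cite{GS66}. The sequent is declared invalid if the first search succeeds for some store, and valid if the second succeeds for every store.

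\section{Properties of the Decision Procedure}\label{sec:prop}

\subsection{Soundness and Completeness}

A \emph{folding} of a shape $\hat h$ onto a heap $h$ is a surjection $g:\dom(\hat h)\to\dom(h)$ with the following properties. It fixes the named and the exclusive cells, and sends the other cells to unnamed shareable locations. It is injective on every set formed by a cell and its children. Finally $h(g(c))=g(\hat h(c))$ for all cells $c$, where $g$ also fixes constants and unallocated named locations.

\begin{lemma}\label{lem:transfer}
Let $g$ be a folding of an annotated shape $\hat h$ onto $h$, such that the relation $g(c)=g(c')$ on sinks is a realization. Then $(s,h)\models\theta$ if and only if $\theta$ holds in $\hat h$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:follow}, the non-root arguments of calls are named or exclusive, so $g$ fixes them. The variables of a rule applied at $c$ take their values among $c$, its children, and the named and exclusive locations. The map $g$ is injective on this set. So $g$ maps expansions in $\hat h$ to expansions in $h$. Conversely, every expansion in $h$ lifts from the top down: a call at $g(c)$ lifts to a call at $c$, whose existential variables take the corresponding components of $\hat h(c)$.

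Linearity is preserved in both directions. So is the property of covering all cells. Indeed, if the image covers $h$, then the lifted expansion covers the named and exclusive cells of $\hat h$, and hence all cells by Lemma~\ref{lem:follow}.

It remains to show that two pieces compared at some $*$ clash exactly when their images meet. This is clear if the pieces intersect, so assume they do not. If $g(c)=g(c')$ with $c$ in one piece and $c'$ in the other, then both cells are unnamed and shareable. Their tuples have the same image, so either both are sinks or they have children with the same image. Descending in this way, we reach equivalent sinks in the two pieces. Thus the images meet exactly when the pieces contain equivalent sinks. By (R2) and (R3), this happens exactly when they clash.
\end{proof}

\begin{lemma}\label{lem:correct}
The sequent has a counter-model with store $s$ if and only if some candidate has a realization.
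\end{lemma}
\begin{proof}
Given a candidate and a realization, identify equivalent sinks. They have the same tuple, so the quotient is a heap $h$. Two sinks with the same parent are not adjacent, hence not equivalent. So the quotient map is a folding, and $(s,h)$ is a counter-model by Lemma~\ref{lem:transfer}.

Conversely, let $(s,h)$ be a counter-model, and fix an expansion witnessing $(s,h)\models\lambda$. We first note that \emph{a call with a named root has only named arguments}. For shareable roots this follows from Lemma~\ref{lem:follow} and Condition 3. For static rules it holds by induction from the top. If the sequent is anchored, a named exclusive cell is the root of an atom of $\lambda$, and by linearity it is the root of no other call.

Let $W$ be the set of unnamed shareable locations occurring in $h$. By Lemma~\ref{lem:follow}, each is the root of a call. There is no cycle of pointers within $W$, since the expansion would have to follow it forever. Going up the expansion shows that each element of $W$ is reached from a cell outside $W$.

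Build $\hat h$ by keeping the cells outside $W$ and creating a new shareable cell for each path $c,w_1,\dots,w_m$ in $h$ with $c\notin W$, $m\ge1$ and $w_1,\dots,w_m\in W$. This cell has the tuple of $w_m$, and its parent is the path without $w_m$. In all tuples, a pointer into $W$ is redirected to the corresponding one-step extension of the path. An unnamed exclusive cell $u$ is the root of a unique call. Its parent is the root of the caller, and its scope consists of the unnamed exclusive arguments of that call.

The exclusive variables of a rule instance denote named locations, members of the scope of its root, or children of its root. Named cells need no scope, by the remark in italics. So $\hat h$ is a shape. The map $g$ that sends each path to its last element is a folding onto $h$. Define the colours and graphs by (R2) and (R3), from the relation $g(c)=g(c')$ on sinks. Sinks with the same parent have different images, so this is an annotation, and the relation realizes it. By Lemma~\ref{lem:transfer}, $\hat h$ is a candidate.
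\end{proof}

By Lemmas~\ref{lem:gram} and~\ref{lem:correct}, every answer of the procedure is correct.

\subsection{Termination}

We must show that if $\Val(X_0)$ contains no solution of $E$, then some semilinear invariant has the same property. We construct semilinear invariants $I_N$, one for each large $N$, and show that one of them works. The construction need not be effective, since the procedure finds the invariant by enumeration.

A \emph{derivation} is a finite tree of productions in which each production of the second kind carries a diagram, whose inputs are the values of the children. The value $\val(\alpha)$ of a node is the result of its diagram, or the unit vector of $a$ for a production $X\to a$. The value of a derivation is that of its root, and its \emph{size} is its number of nodes. Values never decrease towards the root, and no coordinate exceeds the size. Let $r_0\ge2$ bound the number of children of a node.

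\begin{lemma}\label{lem:ops}
Consider a diagram with inputs $u_1,\dots,u_r$ and result $w$. For the same production and the same other inputs:
\begin{enumerate}
\item[(a)] adding $f\in\NN^C$ to $x_{\{i\}}$ gives a diagram with input $u_i+f$ and result $w+f$;
\item[(b)] if $u'\le u_i$ agrees with $u_i$ outside $S\subseteq C$ and is at least $r_0$ on $S$, then some diagram has input $u'$ in place of $u_i$, and a result $w'$ with $u'\le w'\le w$ that agrees with $w$ outside $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) is immediate. For (b), take sets $A_1,\dots,A_r$ with the given diagram. For each neighbour $j$ of $i$, fix one element of $A_i\cap A_j$. Fewer than $r_0$ elements are fixed. So we can reduce the value of $A_i$ to $u'$ by deleting other elements, from $A_i$ only. The intersection graph does not change.
\end{proof}

Both operations can be repeated at the parent, and so on up to the root of a derivation.

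For a nonempty $S\subseteq C$, say that $u\in\Val(X)$ is \emph{$S$-unbounded} for $X$ if, for every $m$, some vector of $\Val(X)$ agrees with $u$ outside $S$ and is at least $m$ on $S$.

\begin{lemma}\label{lem:shrink}
For every $N$ there is $B\ge N$ with the following property. If $u\in\Val(X)$ has a coordinate greater than $B$, then there are a nonempty set $S$ and a vector $u'\le u$ such that $u'$ agrees with $u$ outside $S$, is at least $N$ on $S$, has a derivation from $X$ of size at most $B$, and is $S$-unbounded for $X$.
\end{lemma}
\begin{proof}
Otherwise there is a counterexample $u_B$ for every $B\ge N$. Pass to a subsequence along which the nonterminal is constant and each coordinate is constant or strictly increasing. The set $S$ of increasing coordinates is nonempty, and all terms of the subsequence are $S$-unbounded. Let $u'$ be a term that is at least $N$ on $S$. A later term $u_B$, with $B$ at least the size of a derivation of $u'$, is then not a counterexample.
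\end{proof}

Fix $N\ge r_0$ and let $B$ be given by Lemma~\ref{lem:shrink}.

\begin{definition}
Let $\nu$ be a node of a derivation whose value is at least $N$ on $S$. A proper ancestor of $\nu$ is an \emph{$S$-site} above $\nu$ if its child leading to $\nu$ is adjacent to another child, the \emph{side}, whose subtree has size at most $B$ and whose value is $S$-unbounded for its nonterminal. An \emph{$S$-reservoir} consists of such a node $\nu$ and $N$ distinct $S$-sites above it. Let $F_N(t)$ be the union of the sets $S$ for which the derivation $t$ has an $S$-reservoir, and put
\[
I_N(X)=\{\val(t)+f\mid t\text{ is a derivation from }X,\ f\in\NN^C\text{ vanishes outside }F_N(t)\}.
\]
\end{definition}

The idea is that a side can be enlarged while its new elements are hidden in the overlap with its large neighbour. Any number of them can then be uncovered. The set $I_N$ treats this capacity as infinite.

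\begin{lemma}\label{lem:inv}
$I_N$ is an invariant.
\end{lemma}
\begin{proof}
It contains $\Val$, which settles the productions $X\to a$. Consider a diagram with result $w$ and inputs $\val(t_i)+f_i\in I_N(X_i)$. The vector $\val(t_i)$ is at least $N\ge r_0$ on $F_N(t_i)$. By Lemma~\ref{lem:ops}(b), we can replace the inputs one by one by the vectors $\val(t_i)$. We obtain a derivation $t$ with subderivations $t_i$, whose value is at most $w$ and agrees with $w$ outside $\bigcup_iF_N(t_i)$. This union is contained in $F_N(t)$, so $w\in I_N(X)$.
\end{proof}

\begin{lemma}\label{lem:semi}
Each set $I_N(X)$ is semilinear.
\end{lemma}
\begin{proof}
Call a child, and the edge leading to it, \emph{heavy} if the diagram of its parent gives it more than $B$ elements of one colour in common with a single sibling. Call it \emph{light} otherwise. Put $\Delta=|C|(N+1)+2^{|C|}N$.

\emph{Step 1: derivations with at most $\Delta$ heavy edges on each branch suffice.} Write $v\in I_N(X)$ as $\val(t)+f$ with $t$ of minimal size. Suppose that a branch of $t$ has more than $\Delta$ heavy edges. For each colour on which $f$ is nonzero, fix a reservoir whose set contains that colour, and mark its node $\nu$ and its $N$ sides. At most $|C|(N+1)$ nodes are marked.

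For each heavy edge on the branch, choose a sibling $\beta$ that makes it heavy. It is adjacent to the child on the branch, and its value has a coordinate greater than $B$. The subtrees at these siblings are pairwise disjoint, so more than $2^{|C|}N$ of them contain no marked node. Apply Lemma~\ref{lem:shrink} to the values of those siblings. At least $N+1$ of them yield the same set $S$. Replace these $N+1$ subtrees by the derivations of size at most $B$ given by the lemma, and propagate each change to the root by Lemma~\ref{lem:ops}(b). Call the result $t'$.

The derivation $t'$ is smaller than $t$, since each replaced subtree had size greater than $B$. Outside the replaced subtrees, values change only at their ancestors and only on $S$, where they do not increase and remain at least $N$. The parent of the lowest replaced subtree and the parents of the other $N$ form an $S$-reservoir of $t'$.

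The reservoirs fixed earlier survive. No marked node was removed, and each node $\nu$ still has a value of at least $N$ on its set. Their sides are unchanged, because a subtree of size at most $B$ cannot contain a replaced node. Hence $v=\val(t')+f'$, where $f'=f+\val(t)-\val(t')$ is nonnegative and vanishes outside $F_N(t')$. This contradicts minimality.

\emph{Step 2: these derivations yield a semilinear set.} Put $H=r_0B$. The \emph{state} of a derivation consists of:
\begin{itemize}
\item its nonterminal, its size capped at $B+1$, and its value capped at $H$ in each coordinate;
\item for each $S$, the largest number of $S$-sites above a node whose value is at least $N$ on $S$, capped at $N$, or an indication that there is no such node.
\end{itemize}
There are finitely many states, and the state of $t$ determines $F_N(t)$. The state is itself determined by the top production, the capped value and the states of the children. Indeed, the state of a possible side records its value exactly.

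Let $M^d_\sigma$ be the set of values of the derivations with state $\sigma$ and at most $d$ heavy edges on each branch, with $M^{-1}_\sigma=\emptyset$. We show by induction on $d$ that these sets are semilinear. At the top node, fix the production, the states of the node and of its children, the set of heavy children, and for each light child $i$ the vector $y_i$ counting its non-private elements. The coordinates of $y_i$ are below $H$, so there are finitely many choices. The value of the node is
\[
z+\sum_{i\text{ light}}(u_i-y_i),
\]
where $u_i$ is the value of child $i$ and $z$ counts the elements that are not private to a light child.

The values $u_i$ of the light children affect the remaining constraints only through their capped versions. These decide whether $u_i\ge y_i$. They also suffice for checking the capped value of the node: in each colour, either some $u_i$ reaches $H$, and then so does the node, or all these $u_i$ are known exactly. So the admissible vectors $z$ are defined by a Presburger formula, which quantifies over the rest of the diagram and over the values of the heavy children. The latter range over sets $M^{d-1}_{\sigma'}$, which are semilinear by induction.

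Thus the sets $M^d_\sigma$ are the least solution of a finite system of equations whose right-hand sides are unions of terms $Z+M^d_{\sigma_1}+\dots+M^d_{\sigma_j}$, with $Z\subseteq\mathbb Z^C$ semilinear. Each $Z$ is the image of a regular language under a morphism into $\mathbb Z^C$. So each $M^d_\sigma$ is such an image of a context-free language, and it is semilinear by Parikh's theorem \cite{Par66}.

By Step 1, $I_N(X)$ is a finite union of sets $M^\Delta_\sigma+\NN^{F}$, where $F\subseteq C$ is the set determined by $\sigma$.
\end{proof}

Finally we show that the approximations are exact in the limit. Pumping a derivation $n$ times makes both the number of sites and the room available at each site grow linearly in $n$. Together they cover any demand that is linear in $n$.

\begin{lemma}\label{lem:limit}
If $I_N(X_0)$ contains a solution of $E$ for every $N\ge r_0$, then so does $\Val(X_0)$.
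\end{lemma}
\begin{proof}
For each $N$, choose a solution $\val(t_N)+f_N\in I_N(X_0)$. For each colour $a$ with $f_N(a)>0$, choose an $S_a$-reservoir of $t_N$ with $a\in S_a$, and mark its node $\nu_a$ with $a$. Give the root a mark of its own. Pass to a subsequence along which the support $F$ of $f_N$ and the sets $S_a$ are constant, and $f_N$ is nondecreasing.

\emph{Embedding.} Label each node by its production, marks and diagram. One label is below another if they have the same production and marks, and their diagrams have the same nonzero coordinates and are ordered componentwise. This is a well-quasi-order by Dickson's lemma. By Kruskal's theorem \cite{Kru60}, ordered trees with such labels are well-quasi-ordered by embedding, so there is an infinite increasing subsequence. We can therefore choose $(t,f)$ and $(t',f')$ in the sequence such that $t$ embeds in $t'$, $f\le f'$, and the index $N'$ of $t'$ exceeds the size of $t$.

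The embedding is a map $\varphi$ from nodes of $t$ to nodes of $t'$ such that the label of $\alpha$ is below that of $\varphi(\alpha)$, and the $i$-th child of $\alpha$ is sent into the subtree at the $i$-th child of $\varphi(\alpha)$. Because of the marks, $\varphi$ sends root to root and each $\nu_a$ to the corresponding node $\nu'_a$ of $t'$.

For a node $\beta$ of $t$, put $\delta_\beta=\val(\varphi(\beta))-\val(\beta)\ge0$. If $\beta$ is the $i$-th child of $\alpha$, let $\beta^+$ be the $i$-th child of $\varphi(\alpha)$, and put $\varepsilon_\beta=\val(\beta^+)-\val(\beta)\ge\delta_\beta$. Let $C_\beta$ be the subtree at $\beta^+$ with a hole in place of the subtree at $\varphi(\beta)$. The path from its top to its hole is its \emph{spine}. Top and hole have the same nonterminal. The context turns the value $\val(\beta)+\delta_\beta$ into $\val(\beta)+\varepsilon_\beta$. By Lemma~\ref{lem:ops}(a), any $e\in\NN^C$ can be added to both values, in the form of private elements along the spine.

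\emph{Pumping.} For $n\ge1$, build a derivation $t(n)$ from $t$. At each node $\alpha$, replace the diagram $x$ by $x+n(x'-x)$, where $x'$ is the diagram at $\varphi(\alpha)$. This has the same nonzero coordinates as $x$, so it is a diagram for the same production. Its result is $\val(\alpha)+n\delta_\alpha$, and its input at a child $\beta$ is $\val(\beta)+n\varepsilon_\beta$. Above each non-root node $\beta$, insert $n$ copies of $C_\beta$. To the $m$-th copy from the bottom, add
\[
e_m=(n-m)\delta_\beta+(m-1)\varepsilon_\beta\ \ge\ (n-1)\delta_\beta .
\]
The copies fit together, and turn $\val(\beta)+n\delta_\beta$ into $\val(\beta)+n\varepsilon_\beta$. So $t(n)$ is a derivation, with value $\val(t)+n(\val(t')-\val(t))$.

Since $E$ consists of linear equations, the vector
\[
\val(t(n))+f+n(f'-f)
\]
is a solution. It suffices to show that, for some $n$, we can raise the value of $t(n)$ by exactly $f+n(f'-f)$. This vector is at most $nf'$ and vanishes outside $F$.

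\emph{Using the reservoirs.} Let $a\in F$. The reservoir of $t'$ for $a$ has more sites than $t$ has nodes, so one of its sites is not in the image of $\varphi$. This site lies on the path to $\nu'_a=\varphi(\nu_a)$. Hence it is on the spine of some $C_\beta$, where $\beta$ is $\nu_a$ or an ancestor of it, and its side lies inside $C_\beta$, off the spine. On $S_a$ we have $\val(\varphi(\beta))\ge\val(\nu'_a)\ge N'>\val(\beta)$, so $\delta_\beta\ge1$ on $S_a$. Therefore, at each of the $n$ copies of this site in $t(n)$, the child on the spine has at least $n-1$ private elements of every colour in $S_a$.

The value $u$ of the side is $S_a$-unbounded. So its nonterminal also derives some $u+q_a$, where $q_a\in\NN^C$ vanishes outside $S_a$ and $q_a(a)\ge|C|\,f'(a)$. These vectors $q_a$ do not depend on $n$. Choose for $n$ a multiple of $|C|$ that is greater than all their coordinates.

At any copy of the site, and for any $j\le q_a(a)$, we can now proceed as follows. Replace the side by a derivation of $u+q_a$. Let $j$ of its additional elements of colour $a$ be private. Identify all its other additional elements with private elements of the child on the spine. The two children were already adjacent, so the graph is unchanged. The value of the site increases by exactly $j$ in colour $a$, and in no other colour. Lemma~\ref{lem:ops}(a) carries this increase to the root, and it only adds private elements on the way.

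Assign to each colour of $F$ its own $n/|C|$ values of the copy index $m$. Then the side of a given node is replaced at most once. Sides contain no spine nodes, so the modifications do not interfere. Each colour $a\in F$ can thus be raised by any amount up to $(n/|C|)\,q_a(a)\ge nf'(a)$, independently of the others. This gives the required derivation.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Given a finite set of S-rules and a sequent $\lambda\vdash^V\gamma$, such that the sequent is anchored or the rules are static, one can decide whether the sequent is valid.
\end{theorem}
\begin{proof}
The answers of the procedure are correct by Lemmas~\ref{lem:gram} and~\ref{lem:correct}. Fix a store. If $\Val(X_0)$ contains a solution of $E$, the first search succeeds. Otherwise, by Lemma~\ref{lem:limit}, some $I_N(X_0)$ contains no solution. By Lemmas~\ref{lem:inv} and~\ref{lem:semi}, $I_N$ is a semilinear invariant, so the second search succeeds.
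\end{proof}

The same proof applies when $\gamma$ is a Boolean combination of symbolic heaps, since Lemma~\ref{lem:transfer} is an equivalence and MSO is closed under Boolean operations.

\section{Conclusion}

Entailment is decidable for S-rules, on anchored sequents or with static rules, although these rules describe DAGs with unbounded sharing. Sharing also separates two classes that are both decidable without it: single-entry rules remain decidable under these conditions, and PCE rules do not.

Three questions remain open. The first is the complexity, for which the enumeration of invariants gives no upper bound. The second is whether anchoring can be dropped for rules that are not static; a free variable may then name an inner cell of a doubly-linked structure, which can be traversed from both ends. The third is the extension to coinductive predicates, which are needed for cycles of shareable cells that pass through no named location.

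\end{document}
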